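# Quantile Coupling Approach to Exact Inference in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a transition matrix from one trajectory of a finite Markov chain. We show that the transition counts and the last exits can be converted, by binomial distribution functions and a randomization, into independent and exactly uniform random variables, one for each free parameter. This holds for every transition matrix, every initial distribution and every length, with no irreducibility or mixing condition. Consequently, Clopper–Pearson intervals remain valid for transition probabilities, and the likelihood ratio statistic with a continuity correction of one count is stochastically dominated by the chi-square distribution of Wilks' theorem. For a curved exponential family of transition matrices, we construct a version of the score that is exactly Gaussian, with the Fisher information matrix as its covariance. It yields confidence regions that have exact coverage at every length and attain the Cramér–Rao bound asymptotically.

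*MSC:* Primary 62M05; secondary 62F25.

*Keywords:* curved exponential family, Fisher information matrix, relative entropy, finite-length analysis, pivotal quantity, quantile coupling.

## 1. Introduction

Hayashi and Watanabe [14] carried the estimation theory of exponential families over to Markov chains. They worked with the exponential families of transition matrices of Nakagawa and Kanaya [20] and Nagaoka [19]. They showed that the sample mean of the generator is asymptotically efficient, that its projection is asymptotically efficient in a curved exponential family, and that the Cramér–Rao bound is computed from a potential function. To first order, a Markov chain can thus be treated like an independent sample.

This analogy is a limit statement about a fixed irreducible chain, and so is the classical chi-square theory [3, 6]. It does not tell us whether an error bar computed from a given trajectory is correct. The difficulty is that the number of observations from a state depends on the outcomes of those same observations. Before the chain has mixed, this number need not be concentrated.

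Preceding finite-length studies mainly take one of two routes. The first uses a spectral gap, a mixing time or Perron–Frobenius eigenvectors [15, 23, 25, 26]. These depend on the unknown matrix, and the bounds deteriorate near reducible chains. The second uses the method of types [8] or martingale inequalities that cover all possible numbers of visits [13, 16, 17]. It needs no mixing, but the threshold for the likelihood ratio acquires a factor $\log n$ or $\log\log n$, so the Cramér–Rao bound is lost. Two problems therefore remain:

1. to find a distribution theory for the transition counts that holds at every length and does not involve mixing;
2. to give confidence regions that are correct at every length, attain the Cramér–Rao bound, and need little calculation.

This paper solves both. For problem (1), we describe a transition matrix by binary conditional probabilities. To each of them we attach a randomized binomial $p$-value, which is computed from the transitions out of a single state. Our main theorem says that these $p$-values are *exactly independent and uniform*. It implies a finite-length form of Wilks' theorem, with the usual degrees of freedom, for arbitrary Markov chains. For problem (2), we transform the $p$-values into a standard Gaussian vector and project it onto the tangent space of a curved exponential family. The Fisher information matrix of [14] then becomes an exact covariance matrix at every length.

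The proof combines two classical ideas. The first is the last-exit argument behind the BEST theorem on Eulerian circuits [1]. The second is the quantile coupling of binomial distributions. Together they show that the possible outcomes of the experiment index a tiling of the unit cube by boxes, and that the volume of each box is the probability of its outcome.

Section 2 summarizes the results, and Section 3 proves the main theorem. Section 4 treats a single transition probability and proves a finite-length optimality property. Section 5 treats the relative entropy, and Section 6 treats curved exponential families. Section 7 concludes. The appendix compares our results with existing ones.

## 2. Summary of results

Let $\mathcal X$ be a finite set, and let $W(x|x')$ be the probability of moving from $x'$ to $x$. We observe $X_1,\dots,X_{n+1}$, where the distribution of $X_1$ is arbitrary. We fix a set $\mathcal E\subset\mathcal X^2$ containing the support of $W$. One may always take $\mathcal E=\mathcal X^2$. The number of free parameters is
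$$f:=|\mathcal E|-|\mathcal X|.$$
Let $N(x,x')$ be the number of observed transitions from $x'$ to $x$. Put $N(x'):=\sum_xN(x,x')$, $\hat W(x|x'):=N(x,x')/N(x')$ and $\hat P(x'):=N(x')/n$. Terms with a zero count are regarded as zero. We write $\Phi$ for the standard normal distribution function, and $K_\nu$ for the chi-square distribution function with $\nu$ degrees of freedom.

### 2.1. Exact pivots

In Section 3 we give explicit random variables $U_1,\dots,U_f$ that are independent and uniform for every $W$ and $n$. Each involves only one unknown parameter. In particular, the Clopper–Pearson interval for $W(x|x')$, computed as though $N(x')$ had been fixed in advance, has at least its nominal coverage. The one-sided test based on the pivot is uniformly most powerful among the tests whose level holds conditionally on the decisions made elsewhere in the chain (Section 4).

### 2.2. Relative entropy

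The likelihood ratio statistic is a conditional relative entropy:
$$G:=2nD(\hat W\|W|\hat P)=2\sum_{x,x'}N(x,x')\log\frac{\hat W(x|x')}{W(x|x')}.\tag{2.1}$$
Let $G^-$ be its version with a continuity correction of one count, defined in Section 5. For every $W$, $n$ and $z\ge0$, we show
$$\mathsf P(G^-\le z)\ge K_f(z),\qquad \mathsf P(G\le z+2f\log2)\ge K_{2f}(z).\tag{2.2}$$
Neither number of degrees of freedom can be reduced. In particular,
$$\mathsf E\,D(\hat W\|W|\hat P)\le\frac{(1+\log 2)f}{n}.\tag{2.3}$$
We also justify the rule that the uncorrected chi-square approximation may be used when all observed counts are large.

### 2.3. Cramér–Rao bound and exact confidence regions

For a curved exponential family with Fisher information matrix $\mathsf H_\xi$, Section 6 gives a version of the normalized score whose distribution is exactly $\mathcal N(0,\mathsf H_\xi)$. The resulting confidence region has coverage exactly $1-\alpha$ at every length. It is asymptotically the Cramér–Rao ellipsoid around the estimator of [14]. For a function of the parameter, such as a stationary mean, the same conclusion holds with coverage at least $1-\alpha$.

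## 3. Exact pivots for transition matrices

### 3.1. Binary coordinates

For each $x'$, divide the set $\{x:(x,x')\in\mathcal E\}$ into two nonempty parts. Divide the parts again, and continue until only singletons remain. These divisions are fixed before the observation. A *node* $v$ consists of a state $x'$ and one of its divisions $S_v=S_v^0\cup S_v^1$. The set $\mathcal V$ of all nodes has $f$ elements. Define
$$p_v:=\frac{W(S_v^1|x')}{W(S_v|x')},$$
with $p_v:=1/2$ when the denominator vanishes.

A transition from $x'$ to $x$ *uses* the nodes $v$ at $x'$ with $x\in S_v$. Its *result* at $v$ is $\sigma\in\{0,1\}$ when $x\in S_v^\sigma$. The probability $W(x|x')$ is the product of $p_v^\sigma(1-p_v)^{1-\sigma}$ over these nodes.

We realize the chain in the standard way [6, 10]. Each node carries a *stack* $\omega_v=(\omega_v(1),\omega_v(2),\dots)$ of independent Bernoulli$(p_v)$ variables. The stacks and $X_1$ are independent. To leave $x'$, we descend through the nodes at $x'$, reading the first unread entry at each node that we meet.

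We also allow certain random lengths. Let $\mathcal L\subset\{0,1,2,\dots\}^{\mathcal E}$ be a nonempty lower set, which means that $0\le N'\le N$ and $N\in\mathcal L$ imply $N'\in\mathcal L$. Let $n$ be the first time at which the array of transition counts leaves $\mathcal L$, and assume that $n<\infty$ almost surely. A fixed length is the case in which $\mathcal L$ is defined by a bound on the sum of the counts. Another example is to observe until every state has been left a prescribed number of times.

### 3.2. Main theorem

Suppose that the trajectory uses $v$ exactly $m_v$ times, that $i_v$ of the results are $1$, and that the last result is $\sigma_v$. We call $\rho_v=(m_v,i_v,\sigma_v)$ the *record* of $v$. When $m_v=0$, the record is *empty* and $i_v=0$.

Let $F_m(i;p)$ be the distribution function of the binomial distribution with parameters $m$ and $p$. Its quantile function is
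$$Q_m(u;p):=\min\{i:F_m(i;p)\ge u\},\qquad 0<u\le1 .$$
To a record $\rho=(m,i,\sigma)$ we attach the interval
$$I(\rho;p):=\begin{cases}\big(F_m(i-1;p),\,F_{m-1}(i-1;p)\big]&\text{if }\sigma=1,\\[2pt] \big(F_{m-1}(i-1;p),\,F_m(i;p)\big]&\text{if }\sigma=0.\end{cases}\tag{3.1}$$
To the empty record we attach $(0,1]$.

Let $\zeta_v$, $v\in\mathcal V$, be independent uniform variables on $(0,1)$, independent of the stacks and $X_1$. When $I(\rho_v;p)$ has left and right end points $l$ and $h$, we define
$$U_v(p):=(1-\zeta_v)l+\zeta_vh,\qquad U_v:=U_v(p_v),\qquad Z_v:=\Phi^{-1}(U_v).$$
For $\mathcal A\subset\mathcal V$, let $\mathcal G_{\mathcal A}$ be the $\sigma$-field generated by $X_1$ and the stacks of the nodes outside $\mathcal A$.

**Theorem 3.1.** *For every transition matrix and every initial distribution, the variables $U_v$, $v\in\mathcal V$, are independent and uniform on $(0,1)$. They satisfy*
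$$F_{m_v}(i_v-1;p_v)<U_v\le F_{m_v}(i_v;p_v)\quad\text{almost surely}.\tag{3.2}$$
*More generally, for every $\mathcal A\subset\mathcal V$, the variables $U_v$, $v\in\mathcal A$, are independent and uniform conditionally on $\mathcal G_{\mathcal A}$.*

Relation (3.2) says that $i_v=Q_{m_v}(U_v;p_v)$. The theorem does not say that $i_v$ is binomial given $m_v$, which is false in general. The numbers $m_v$ are complicated functions of all the $U_v$, but we never need to know these functions.

The proof uses two lemmas. We say that a binary sequence $\omega$ *fits* $(m,i,\sigma)$ when $\omega(1)+\dots+\omega(m)=i$ and $\omega(m)=\sigma$. Every sequence fits the empty record.

**Lemma 3.2.** *Fix $X_1$. Suppose that the stacks $(\omega_v)$ produce a finite length $n$ and the records $(\rho_v)$. If $\omega'_v$ fits $\rho_v$ for every $v$, then the stacks $(\omega'_v)$ produce the same length and the same records.*

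**Lemma 3.3.** *Fix $p\in[0,1]$. For $u\in(0,1]$, the sequence*
$$\omega^u(m):=Q_m(u;p)-Q_{m-1}(u;p),\qquad m\ge1,$$
*is binary. It fits a record $\rho$ if and only if $u\in I(\rho;p)$. The length of $I(\rho;p)$ equals the probability that an independent Bernoulli$(p)$ sequence fits $\rho$.*

*Proof of Theorem 3.1.* Fix $X_1$ and the stacks outside $\mathcal A$. For almost every such choice, $n$ is almost surely finite. Let $\mathcal R$ be the countable set of vectors $\rho=(\rho_v)_{v\in\mathcal A}$ that are produced, with finite $n$, by some choice of the stacks in $\mathcal A$. The fixed stacks fit their own records. Hence Lemma 3.2 gives, for every $\rho\in\mathcal R$,
$$(\omega_v)_{v\in\mathcal A}\text{ produces }\rho\iff\omega_v\text{ fits }\rho_v\text{ for every }v\in\mathcal A.\tag{3.3}$$
Define the box $I(\rho):=\prod_{v\in\mathcal A}I(\rho_v;p_v)$. We use (3.3) twice.

First, we apply it to the random stacks. By their independence and Lemma 3.3, the probability of $\rho$ equals the volume of $I(\rho)$.

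Second, let $(u_v)\in I(\rho)$, and apply (3.3) to the deterministic stacks $\omega^{u_v}$ constructed with $p=p_v$. By Lemma 3.3 they produce $\rho$. One family of stacks produces only one vector of records. Hence the boxes $I(\rho)$, $\rho\in\mathcal R$, are pairwise disjoint.

The volumes sum to one, so the boxes tile the unit cube up to a null set. Given $\rho$, the vector $(U_v)_{v\in\mathcal A}$ is uniform on $I(\rho)$. Its density is therefore one almost everywhere on the cube. Finally, (3.2) follows from (3.1) and (3.4) below. $\square$

### 3.3. Proofs of the lemmas

*Proof of Lemma 3.2.* Consider the directed graph whose vertices are the states and the nodes. A state has one outgoing edge. It leads to the first node at that state, or to the only allowed successor if there is no node. A node $v$ has two outgoing edges. The edge labelled $\sigma$ leads to the node that divides $S_v^\sigma$, or to the state $x$ when $S_v^\sigma=\{x\}$. The edges that enter states correspond bijectively to the elements of $\mathcal E$.

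Let $\gamma$ be the finite walk produced by $(\omega_v)$, and let $x_*=X_{n+1}$ be its end. For a vertex $w$, let $m_w$ be the number of departures of $\gamma$ from $w$. If $m_w\ge1$, let $e_w$ be the edge of the last departure. By assumption, the first $m_w$ departures from $w$ prescribed by $(\omega'_v)$ form the same multiset of edges as in $\gamma$, and the $m_w$-th is again $e_w$.

Run the walk of $(\omega'_v)$ from $X_1$, ignoring $\mathcal L$. Stop it as soon as it stands at a vertex $w$ that it has already left $m_w$ times. Call this walk $\gamma'$. Its edges form a sub-multiset of those of $\gamma$. It visits its final vertex $w$ exactly $m_w+1$ times, counting the starting position. The walk $\gamma$ visits a vertex $w\ne x_*$ only $m_w$ times. Hence $\gamma'$ ends at $x_*$.

The two walks have the same start and the same end. So the edges of $\gamma$ that are left over by $\gamma'$ enter and leave each vertex equally often. None of them leaves $x_*$.

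Suppose that some edge is left over. Among the vertices with a left-over outgoing edge, choose the vertex $w$ whose last departure in $\gamma$ is latest. Since $\gamma'$ leaves $w$ fewer than $m_w$ times, a copy of $e_w$ is left over. The head $w'$ of $e_w$ therefore has a left-over outgoing edge, and so $w'\neq x_*$. Then $\gamma$ leaves $w'$ immediately after its last departure from $w$. This contradicts the choice of $w$. Thus $\gamma$ and $\gamma'$ have the same multiset of edges, the same last departures $e_w$, and the same end.

These data determine the final edge of the walk. If $m_{x_*}=0$, it is the only edge of the walk that enters $x_*$. Otherwise, follow the edges $e_w$ starting from $x_*$. The times of these last departures increase until an edge enters $x_*$. That edge is traversed no earlier than the last departure from $x_*$, so it is the final edge.

Hence $\gamma$ and $\gamma'$ have the same transition counts at the end, and also just before the last transition. The former array is outside $\mathcal L$, and the latter is in $\mathcal L$. Since $\mathcal L$ is a lower set, all earlier arrays of $\gamma'$ are in $\mathcal L$. The observation under $(\omega'_v)$ therefore stops precisely at the end of $\gamma'$. $\square$

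*Proof of Lemma 3.3.* We omit $p$ from the notation. The identity $F_m(i)=(1-p)F_{m-1}(i)+pF_{m-1}(i-1)$ gives
$$F_{m-1}(i-2)\le F_m(i-1)\le F_{m-1}(i-1)\le F_m(i)\le F_{m-1}(i).\tag{3.4}$$
We have $Q_m(u)=i$ exactly when $u\in(F_m(i-1),F_m(i)]$. For such $u$, (3.4) shows that $Q_{m-1}(u)=i-1$ if $u\le F_{m-1}(i-1)$, and that $Q_{m-1}(u)=i$ otherwise. Since $Q_0=0$, the first two assertions follow.

By the same identity, the two intervals in (3.1) have the lengths
$$p\,[F_{m-1}(i-1)-F_{m-1}(i-2)]\quad\text{and}\quad(1-p)\,[F_{m-1}(i)-F_{m-1}(i-1)].$$
These are the required probabilities. $\square$

## 4. Estimation of a single transition probability

### 4.1. Confidence intervals

We may choose the first division at $x'$ so that $p_v=W(S|x')$ for a prescribed set $S$. Then $m_v=N(x')$ and $i_v=\sum_{x\in S}N(x,x')$.

For $\alpha_v\in(0,1)$, define
$$C_v:=\{p:\alpha_v/2\le U_v(p)\le1-\alpha_v/2\}.$$
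This set is an interval, because $U_v(p)$ is nonincreasing in $p$. By (3.4), it is contained in the nonrandomized Clopper–Pearson interval [7]
$$\bar C_v:=\{p:F_{m_v}(i_v;p)\ge\alpha_v/2,\ F_{m_v}(i_v-1;p)\le1-\alpha_v/2\}.$$

**Corollary 4.1.** *The events $\{p_v\in C_v\}$ are independent and have the probabilities $1-\alpha_v$. In particular, for every $\mathcal A\subset\mathcal V$,*
$$\mathsf P(p_v\in\bar C_v\text{ for all }v\in\mathcal A)\ge\prod_{v\in\mathcal A}(1-\alpha_v).$$

Binomial tail inequalities transfer in the same way. For example, (3.2) and Hoeffding's inequality show that $i_v-m_vp_v>\sqrt{m_vt/2}$ implies $1-U_v\le e^{-t}$. This event therefore has probability at most $e^{-t}$, just as for a fixed $m_v$.

### 4.2. Finite-length optimality

We now compare the pivot with procedures that are given the entire stacks at all other nodes. We require their level to hold whatever these stacks are.

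**Theorem 4.2.** *Fix a node $v$ and $0<p_0<p_1<1$, with $n$ almost surely finite under both $p_v=p_0$ and $p_v=p_1$. Write $\mathcal G=\mathcal G_{\{v\}}$. Let $\varphi$ be a randomized test based on the trajectory and $\mathcal G$ such that $\mathsf E_{p_0}[\varphi|\mathcal G]\le\alpha$. Then*
$$\mathsf E_{p_1}[\varphi|\mathcal G]\le\mathsf P_{p_1}\big(U_v(p_0)>1-\alpha\,\big|\,\mathcal G\big).$$

The test on the right has conditional level exactly $\alpha$, and it uses only $\rho_v$ and $\zeta_v$. The same holds for alternatives $p_1<p_0$ with the rejection region $U_v(p_0)\le\alpha$.

*Proof.* Condition on $\mathcal G$. The likelihood ratio of a trajectory with the record $(m,i,\sigma)$ is
$$\Big(\frac{p_1}{p_0}\Big)^{i}\Big(\frac{1-p_1}{1-p_0}\Big)^{j},\qquad j:=m-i.$$
By the Neyman–Pearson lemma, it suffices to show that this is a nondecreasing function of $U_v(p_0)$.

Let $\rho=(m,i,\sigma)$ and $\rho'=(m',i',\sigma')$ be distinct possible records, and put $j':=m'-i'$. By (3.3), no sequence fits both. Take $u\in I(\rho;p_0)$ and $u'\in I(\rho';p_0)$ with $u<u'$. We show that $i\le i'$ and $j\ge j'$.

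Suppose that $m\le m'$. Then $i=Q_m(u)\le Q_m(u')\le i'$. If $j<j'$, then $m<m'$, and the first $m'-1$ entries of $\omega^{u'}$ contain at least $i$ ones and at least $j$ zeros. We can permute these entries so that the sequence fits $\rho$. It still fits $\rho'$, which is impossible.

Suppose that $m>m'$. Then $j'=m'-Q_{m'}(u')\le m'-Q_{m'}(u)\le j$. If $i>i'$, then the first $m-1$ entries of $\omega^u$ contain at least $i'$ ones and at least $j'$ zeros. Permuting them gives the same contradiction. $\square$

## 5. Finite-length behavior of the relative entropy

### 5.1. Chi-square bounds

Let $D(a\|p)$ be the binary relative entropy. Let $\tilde i_v$ be the point of $[i_v-1,i_v+1]$ closest to $m_vp_v$. For a set $\mathcal A$ of $\nu\ge1$ nodes, define
$$G_{\mathcal A}:=2\sum_{v\in\mathcal A}m_vD\Big(\frac{i_v}{m_v}\Big\|p_v\Big),\qquad G^-_{\mathcal A}:=2\sum_{v\in\mathcal A}m_vD\Big(\frac{\tilde i_v}{m_v}\Big\|p_v\Big).$$
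By the chain rule for relative entropy, $G_{\mathcal V}$ is the statistic $G$ of (2.1). We put $G^-:=G^-_{\mathcal V}$. If $\mathcal A$ consists of all nodes at some of the states, then $G_{\mathcal A}$ is the likelihood ratio statistic for the transition probabilities out of those states.

**Theorem 5.1.** *The following hold for every transition matrix, every initial distribution and every $z\ge0$.*

1. $\mathsf P(G^-_{\mathcal A}\le z)\ge K_\nu(z)$.
2. $\mathsf P(G_{\mathcal A}\le z+2\nu\log2)\ge K_{2\nu}(z)$.
3. *For $\mu\ge1$, let $E_\mu$ be the event that $\min(i_v,m_v-i_v)\ge\mu$ for all $v\in\mathcal A$. Then*
$$\mathsf P(G_{\mathcal A}>z,\ E_\mu)\le1-K_\nu(z)+9\sqrt{\nu/\mu},\qquad \mathsf P(G_{\mathcal A}\le z,\ E_\mu)\le K_\nu(z)+9\sqrt{\nu/\mu}.$$

The event $E_\mu$ is observable. It occurs whenever all the relevant transition counts are at least $\mu$. Part 3 implies
$$\sup_z|\mathsf P(G_{\mathcal A}\le z)-K_\nu(z)|\le9\sqrt{\nu/\mu}+\mathsf P(E_\mu^c).$$
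Part 2 gives (2.3). It also gives $\mathsf Ee^{G_{\mathcal A}/3}\le(3\cdot2^{2/3})^\nu\le e^{5\nu/3}$, and hence
$$\mathsf P(G_{\mathcal A}>5\nu+3t)\le e^{-t}.\tag{5.1}$$

For the proof, let $m\ge1$ and $0<p<1$, and define the continuous increasing function
$$R(y)=R_{m,p}(y):=\operatorname{sgn}(y-mp)\sqrt{2mD(y/m\|p)},\qquad0\le y\le m.$$

**Proposition 5.2** (Zubkov and Serov [28]). *For $i=0,\dots,m-1$,*
$$\Phi(R(i))\le F_m(i;p)\le\Phi(R(i+1)).$$

In [28], the two extreme bounds $\Phi(R(0))$ and $\Phi(R(m))$ are replaced by $(1-p)^m$ and $1-p^m$. The form above follows because $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$.

**Lemma 5.3.** *For $0<y<m$ and $y\ne mp$, put $s:=y(m-y)/m$. Then*
$$R'(y)\le\frac1{\sqrt s}+\frac{|R(y)|}{2s}.$$

*Proof.* Let $t$ be the absolute difference between the logits of $y/m$ and $p$. Differentiating $R^2$ gives $|R|R'=t$. The relative entropy is the Bregman divergence of $\psi(\theta)=\log(1+e^\theta)$, and $|\psi'''|\le\psi''$. Therefore
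$$\frac{R^2}2\ge s\int_0^t(t-r)e^{-r}dr=s(e^{-t}-1+t)\ge\frac{st^2}{2+t}.$$
Substituting $t=|R|R'$ gives $2s(R')^2\le2+|R|R'$, which implies the assertion. $\square$

*Proof of Theorem 5.1.* By Theorem 3.1, $Z:=(Z_v)_{v\in\mathcal A}$ is a standard Gaussian vector. A node with $m_v=0$ or $p_v\in\{0,1\}$ contributes zero to both statistics almost surely. For the other nodes, write $R_v:=R_{m_v,p_v}$. Relation (3.2) and Proposition 5.2 give
$$Z_v\ge R_v(i_v-1)\ \text{ if }i_v\ge1,\qquad Z_v\le R_v(i_v+1)\ \text{ if }i_v\le m_v-1.\tag{5.2}$$

*Part 1.* If $i_v-1>m_vp_v$, then $Z_v\ge R_v(\tilde i_v)>0$. If $i_v+1<m_vp_v$, then $Z_v\le R_v(\tilde i_v)<0$. Otherwise $R_v(\tilde i_v)=0$. Hence $G^-_{\mathcal A}\le\|Z\|^2$ almost surely.

*Part 2.* If $i_v\le m_vp_v$, then (3.2) and the Chernoff bound give $U_v\le e^{-R_v(i_v)^2/2}$. If $i_v\ge m_vp_v$, they give the same bound for $1-U_v$. Thus
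$$G_{\mathcal A}\le2\nu\log2-2\sum_{v\in\mathcal A}\log\big(2\min(U_v,1-U_v)\big).$$
The variables $2\min(U_v,1-U_v)$ are independent and uniform. So the right side is $2\nu\log 2$ plus a chi-square variable with $2\nu$ degrees of freedom.

*Part 3.* We may assume $\mu\ge4$, since the bounds are trivial otherwise. On $E_\mu$, (5.2) shows that $Z_v=R_v(y_v)$ for some $y_v$ with $|y_v-i_v|\le1$. Put $\Delta_v:=|R_v(i_v)-Z_v|$. Between $i_v$ and $y_v$ we have $s\ge(\mu-1)/2\ge\mu/4$ and $|R_v|\le|Z_v|+\Delta_v$. Lemma 5.3 gives
$$\Delta_v\le\frac2{\sqrt\mu}+\frac{2(|Z_v|+\Delta_v)}\mu,\qquad\text{and hence}\qquad\Delta_v\le\frac4{\sqrt\mu}+\frac{4|Z_v|}\mu .$$
With $\varepsilon:=\sqrt{\nu/\mu}$, the triangle inequality yields
$$\big|\sqrt{G_{\mathcal A}}-\|Z\|\big|\le4\varepsilon+4\|Z\|/\mu\quad\text{on }E_\mu.$$
The right side is at most $8\varepsilon$ unless $\|Z\|^2>\nu\mu$. By Markov's inequality, that event has probability at most $1/\mu\le\varepsilon$. The density of $\|Z\|$ is at most $\sqrt{e/\pi}<1$, by Stirling's lower bound applied at its mode $\sqrt{\nu-1}$. Both inequalities follow. $\square$

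### 5.2. Examples

**Example 1 (degrees of freedom).** Part 1 becomes an equality as $n\to\infty$ for every irreducible $W$ with support $\mathcal E$. Indeed, $G-G^-\to0$ in probability, and $G$ has the limiting distribution $K_f$.

Without the correction, the doubling in Part 2 is necessary. Let $\mathcal X=\{1,\dots,f+1\}$. A state $x\le f$ moves to $x+1$ with probability $\delta$ and otherwise stays. The last state is absorbing, and $\mathcal E$ is the support. Let $n\to\infty$ and then $\delta\to0$. The holding times multiplied by $\delta$ converge to independent standard exponential variables $V_1,\dots,V_f$, and $G$ converges in distribution to
$$2\sum_{x=1}^f(V_x-1-\log V_x).$$
The density of $V_x$ is at least $e^{-1}$ on $(0,1)$. So the limit exceeds $z$ with probability at least $e^{-f}(1-K_{2f}(z+2f))$. Hence no constant shift of a chi-square distribution with fewer than $2f$ degrees of freedom dominates $G$ for all chains.

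**Example 2 (hierarchy of Markov orders).** The concluding section of [14] suggests studying the hierarchy of exponential families given by the order of the chain. A chain of order $l\ge1$ on $a$ letters is a Markov chain on the words of length $l$, with $f_l=a^l(a-1)$.

Suppose that the true order is at most $l_0\ge1$. For $l>l_0$, compute the likelihood ratio statistic of order $l_0$ against order $l$, with both likelihoods conditioned on the first $l$ letters. It is at most the statistic $G$ of the order-$l$ representation. By (5.1), with probability at least $1-\alpha$ it is at most
$$5f_l+3l+3\log(1/\alpha)$$
for all $l>l_0$ simultaneously. This threshold does not depend on the length, and no upper bound on $l$ is needed.

## 6. Estimation with a curved exponential family

### 6.1. Exactly Gaussian score

Assume that $\mathcal E$ is irreducible. The transition matrices with support $\mathcal E$ form an $f$-dimensional exponential family [14, Section 4.1], on which $(p_v)\in(0,1)^f$ is a coordinate system. Let $\xi\mapsto W_\xi$ be a $C^2$ embedding of an open set $\Xi\subset\mathbb R^d$ into this family. Its image is a curved exponential family in the sense of [14, Section 8.3]. Exponential families are a special case.

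Let $P_\xi$ be the stationary distribution of $W_\xi$. The Fisher information matrix is
$$\mathsf H_\xi=\sum_{(x,x')\in\mathcal E}P_\xi(x')W_\xi(x|x')\,\nabla\log W_\xi(x|x')\,\nabla\log W_\xi(x|x')^T.$$
For the natural parameter of an exponential family, it is the Hessian of the potential function $\phi$ [14, Lemma 5.3].

For a node $v$ at $x'$, put $\pi_v(\xi):=P_\xi(x')W_\xi(S_v|x')$. Let $B_\xi$ be the $f\times d$ matrix with the rows
$$\sqrt{\frac{\pi_v(\xi)}{p_v(\xi)(1-p_v(\xi))}}\ \nabla p_v(\xi)^T.$$
The score of one transition is the sum of $(\sigma-p_v)\nabla p_v/(p_v(1-p_v))$ over the nodes that it uses, where $\sigma$ is the result at $v$. The contributions of different nodes are uncorrelated. Hence
$$B_\xi^TB_\xi=\mathsf H_\xi.\tag{6.1}$$

Let $\tau:\Xi\to\mathbb R^k$ be the quantity to be estimated. We assume that it is $C^2$ and that its Jacobian matrix $T_\xi$ has rank $k$. Its asymptotic Cramér–Rao bound is $\Sigma_\xi/n$, where $\Sigma_\xi:=T_\xi\mathsf H_\xi^{-1}T_\xi^T$. Define
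$$Z(\xi):=\big(\Phi^{-1}(U_v(p_v(\xi)))\big)_{v\in\mathcal V},\qquad Y(\xi):=\Sigma_\xi^{-1/2}T_\xi\mathsf H_\xi^{-1}B_\xi^TZ(\xi).$$
For $a,b>0$, our confidence region is
$$\mathcal C(a,b):=\big\{\tau(\xi):\ \|Y(\xi)\|^2\le a,\ \ \|Z(\xi)\|^2-\|Y(\xi)\|^2\le b\big\}.$$
The second constraint excludes distant parameters at which $Y$ happens to be small.

**Theorem 6.1.** *Under $W_\xi$, for every length and every initial distribution,*
$$B_\xi^TZ(\xi)\sim\mathcal N(0,\mathsf H_\xi).$$
*Moreover, with $K_0\equiv1$,*
$$\mathsf P_\xi\big(\tau(\xi)\in\mathcal C(a,b)\big)\ge K_k(a)K_{f-k}(b).$$
*Equality holds when $\tau$ is injective, in particular when $\tau(\xi)=\xi$.*

*Proof.* By Theorem 3.1, $Z(\xi)$ is a standard Gaussian vector. The first assertion follows from (6.1). By (6.1) again, the matrix that maps $Z(\xi)$ to $Y(\xi)$ has orthonormal rows. So $\|Y(\xi)\|^2$ and $\|Z(\xi)\|^2-\|Y(\xi)\|^2$ are independent chi-square variables with $k$ and $f-k$ degrees of freedom. The two constraints at the true $\xi$ imply $\tau(\xi)\in\mathcal C(a,b)$. The converse holds when $\tau$ is injective. $\square$

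**Remark 1.** For nested families through $W_\xi$, the column spaces of the corresponding matrices $B_\xi$ are nested. The successive orthogonal components of $Z(\xi)$ therefore have independent chi-square squared norms at every length. This is a finite-length distributional counterpart of the Pythagorean theorem of [14, 19].

### 6.2. Asymptotic efficiency

In this subsection $n$ is deterministic. Fix $\alpha\in(0,1)$. Choose $b_n\to\infty$ with $b_n=O(\log n)$ and $K_{f-k}(b_n)>1-\alpha$. Define $a_n$ by
$$K_k(a_n)K_{f-k}(b_n)=1-\alpha.$$
Then $\mathcal C_n:=\mathcal C(a_n,b_n)$ has level $1-\alpha$ for every $n$, and $a_n\to a_*:=K_k^{-1}(1-\alpha)$.

Let $\xi_0$ be the true parameter. Let $\hat\xi$ be an asymptotically efficient estimator, in the sense that
$$\sqrt n(\hat\xi-\xi_0)=\mathsf H_{\xi_0}^{-1}\frac1{\sqrt n}\sum_{t=1}^n\nabla\log W_{\xi_0}(X_{t+1}|X_t)+o_P(1).\tag{6.2}$$
The estimators of [14] have this expansion, because the centered sum of the generator differs from the score of the exponential family by a bounded term. Define the Cramér–Rao ellipsoids
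$$\mathcal O_n(c):=\big\{t:\ n(t-\tau(\hat\xi))^T\Sigma_{\xi_0}^{-1}(t-\tau(\hat\xi))\le c\big\}.$$

**Theorem 6.2.** *For every $\varepsilon>0$,*
$$\mathsf P_{\xi_0}\big(\mathcal O_n(a_*-\varepsilon)\subset\mathcal C_n\subset\mathcal O_n(a_*+\varepsilon)\big)\to1 .$$

*Proof.* Quantities without an argument are evaluated at $\xi_0$. The central limit theorem for a finite irreducible chain gives
$$m_v/n=\pi_v+O_P(n^{-1/2}),\qquad i_v/m_v=p_v+O_P(n^{-1/2}).$$
In particular, $0<i_v<m_v$ for all $v$ with probability tending to one. On this event, (3.4) and Proposition 5.2 show that, for every $\xi$,
$$Z_v(\xi)=R_{m_v,p_v(\xi)}(y_v(\xi))\quad\text{for some }y_v(\xi)\text{ with }|y_v(\xi)-i_v|\le1.\tag{6.3}$$

We first localize. By Pinsker's inequality,
$$|Z_v(\xi)|\ge2\sqrt{m_v}\,|y_v(\xi)/m_v-p_v(\xi)|.$$
A parameter satisfying both constraints has $\|Z(\xi)\|^2\le a_n+b_n$. Uniformly over such parameters, we therefore have $\max_v|p_v(\xi)-p_v|=O_P(\sqrt{\log n/n})$. The parametrization is an embedding. So, with probability tending to one, all these parameters lie in the ball $\|\xi-\xi_0\|\le n^{-2/5}$.

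Next we expand on this ball. For $p$ in a compact subset of $(0,1)$ and $y/m$ close to $p$, Taylor's formula gives
$$R_{m,p}(y)=\frac{y-mp}{\sqrt{mp(1-p)}}\big(1+O(|y/m-p|)\big).$$
Hence (6.3) yields, uniformly on the ball,
$$Z(\xi)=Z^0-\sqrt n\,B(\xi-\xi_0)+O_P(n^{-3/10}),\qquad Z^0_v:=\frac{i_v-m_vp_v}{\sqrt{n\pi_vp_v(1-p_v)}}.\tag{6.4}$$
The vector $B^TZ^0$ is exactly the normalized score in (6.2). On the ball, $\|Z(\xi)\|=O_P(n^{1/10})$, and the matrix defining $Y(\xi)$ varies by $O(n^{-2/5})$. Consequently,
$$Y(\xi)=\sqrt n\,\Sigma^{-1/2}\big(\tau(\hat\xi)-\tau(\xi)\big)+o_P(1)\tag{6.5}$$
uniformly on the ball. This proves the second inclusion.

For the first inclusion, note that $\tau$ has a Lipschitz right inverse near $\tau(\xi_0)$ that maps $\tau(\xi_0)$ to $\xi_0$. So every $t\in\mathcal O_n(a_*-\varepsilon)$ equals $\tau(\xi)$ for some $\xi$ with $\|\xi-\xi_0\|=O_P(n^{-1/2})$, uniformly in $t$. For these $\xi$, (6.5) gives the first constraint with probability tending to one. By (6.4), $\|Z(\xi)\|^2=O_P(1)$. Since $b_n\to\infty$, the second constraint holds as well. $\square$

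**Example 3 (sample mean).** Take the family of all transition matrices with support $\mathcal E$. Let $\tau$ be the stationary mean of a function $g(x,x')$ that is not of the form $h(x)-h(x')+c$ on $\mathcal E$. Then $\tau$ is an expectation parameter. By [14], its efficient estimator is the sample mean $S_n$, and $\Sigma=\phi''(0)$, where $\phi$ is the potential function generated by $g$ and the true matrix. The set $\mathcal C_n$ covers the stationary mean with probability at least $1-\alpha$ for every $n$, without knowledge of the mixing time. Asymptotically it is the interval
$$S_n\pm\Phi^{-1}(1-\alpha/2)\sqrt{\phi''(0)/n}.$$

**Remark 2.** The ordinary likelihood ratio statistic of a $d$-dimensional subfamily satisfies no bound that depends only on $d$. To see this, fix $z$. By the law of the iterated logarithm, there is an $L$ such that a fair coin satisfies $2mD(i/m\|1/2)>z$ for some $m\le L$ with probability at least $0.99$. Here $i$ is the number of heads in the first $m$ tosses.

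Take the reachable pairs $(m,i)$ as states. Toss a coin with bias $\xi$ until the above inequality holds or $m=L$. Then stay in place, returning to $(0,0)$ with a very small probability at each step. For $\xi=1/2$, $X_1=(0,0)$ and $n=L$, the likelihood ratio statistic of this one-parameter family exceeds $z$ with probability at least $0.98$.

Thus counts from different states cannot be pooled in Theorem 3.1. This is why we first form the pivots and then combine them with nonrandom weights. The example also shows that Theorem 5.1 does not follow from the martingale property of the counts alone.

### 6.3. Implementation

The records are accumulated in one pass through the data. To decide whether a given $\xi$ satisfies the two constraints, we need $2f$ values of the incomplete beta function, one stationary distribution and elementary matrix operations. No trajectory is simulated.

The randomization can be removed by taking the union of $\mathcal C_n$ over all values of $(\zeta_v)$. The coverage remains at least $1-\alpha$. Theorem 6.2 also remains true, because (6.3) holds uniformly in $(\zeta_v)$.

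When the support is unknown or the chain may be reducible, one can use $\{W:G^-\le K_f^{-1}(1-\alpha)\}$ with $\mathcal E=\mathcal X^2$. This region is nonrandomized. It is convex in the coordinates $(p_v)$, by the joint convexity of the relative entropy.

## 7. Conclusion

We have shown that the transition counts of an arbitrary finite Markov chain are binomial quantiles of independent uniform variables. As a result, binomial confidence intervals and the continuity-corrected chi-square bound hold at every length, without a mixing condition. For a curved exponential family, the Fisher information matrix is the exact covariance of an explicit Gaussian pivot, and exact coverage is compatible with the Cramér–Rao bound.

Three questions remain open. First, the optimality in Theorem 4.2 is conditional on the other stacks, and we do not claim it among all tests with unconditional level $\alpha$. Second, the coverage in Theorem 6.1 holds for every length, but the efficiency in Theorem 6.2 concerns a fixed chain as $n\to\infty$. Before mixing, weights adapted to the observed visits may give smaller regions, and it would be useful to know when exactness can be kept. Third, we do not know the best dependence on $\nu$ and $\mu$ in Part 3 of Theorem 5.1 for a fixed length.

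## Appendix A: Relation with existing results

The exact distribution of the transition counts was found by Whittle [24]. Dawson and Good [9] obtained exact probabilities from the BEST theorem [1]. Zaman [27] used last exits in an urn representation of Markov exchangeable sequences. Lemma 3.2 is a version of this classical argument, adapted to binary nodes and lower sets. Whittle's formula involves the whole transition matrix and a determinant that couples the states. The new step here is to apply the last-exit argument to the quantile stacks of Lemma 3.3, which gives the tiling and the independent pivots. To our knowledge, this has not been observed before.

Besag and Mondal [5] gave exact goodness-of-fit tests for Markov chains by conditioning on the transition counts. That conditioning eliminates $W$, whereas our purpose is inference on $W$.

Randomized confidence limits for discrete distributions are due to Stevens [22]. For one coin observed sequentially, confidence limits based on an ordering of the stopping boundary go back to Armitage [4]. Fairbanks, Madsen and Dykstra [11] gave an interval for a life test stopped at a fixed time or a fixed number of failures. This is an analogue of the case of one node and a rectangular lower set. The combination of binary divisions with a Gaussian quantile coupling is familiar, for independent observations, from Komlós, Major and Tusnády [18].

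For independent multinomial observations, Agrawal [2] bounded the moment generating function of $G$ by that of a chi-square variable with $2f$ degrees of freedom. Part 2 of Theorem 5.1 gives a stochastic domination of this type for all Markov chains, at the price of the shift $2f\log2$.

For Markov chains, the method of types [8] gives thresholds for $G$ that grow like $\log n$. Peeling and mixture martingales [13, 16, 17] give thresholds that grow like $\log\log n$. The latter methods cover arbitrary stopping times, for which such growth is unavoidable; see [21] for sequential tests with Markovian data. Our thresholds do not grow with $n$, and the one in Part 1 of Theorem 5.1 is the asymptotic chi-square quantile itself. The recent preprint [29] also treats estimation without mixing assumptions, through a likelihood analysis of a rounded empirical matrix.

The normal approximations for Markov chains in [15, 26] assume geometric ergodicity or a spectral gap. The self-normalized martingale bound of Fan and Shao [12] requires the conditional variance to concentrate. Theorems 3.1 and 6.1 need no such quantitative assumption and have no error term.
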